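# A Short Proof of the Cyclic Small Phase Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic small phase theorem of Chen, Chen, Zhao, Chen and Qiu states that a loop of semi-stable multi-input multi-output linear time-invariant systems is stable if their segmental phases add up to a subset of $(-\pi,\pi)$ at every frequency. It assumes unique phase centers on Bode-type branches, invertible leading coefficients at imaginary-axis poles and zeros, and no unstable pole-zero cancellation. This paper gives a short, self-contained proof under those assumptions. One inequality shows that each eigenvalue of the loop loses exactly $l\pi$ of principal argument at an imaginary-axis pole of order $l$. Stability then follows by adding the phases of the linear factors of one scalar function. The proof needs no generalized Nyquist criterion, no estimates along indentations and no case analysis on the poles. It also gives the mixed small gain/phase theorem under the same assumptions.

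## I. Introduction

A scalar feedback loop with stable components remains stable if its gain stays below one, or if its phase stays strictly between $-\pi$ and $\pi$. Both tests can be applied one component at a time, because gains multiply and phases add. For multi-input multi-output (MIMO) systems, the largest singular value extends the first test to loops of any length. Chen, Chen, Zhao, Chen and Qiu [1] extended the second by introducing the *segmental phase* $\Psi$. For a class of semi-stable systems $P_1,\dots,P_m$ recalled in Section IV, their main theorem [1, Th. 3] deduces stability of the loop from

$$\Psi(P_1(j\omega))+\cdots+\Psi(P_m(j\omega))\subset(-\pi,\pi).$$

The matrix inequality behind this theorem goes back to Wielandt's singular angle [2]. That angle gives a stability test for two stable systems in [3], and the cyclic theorem for stable systems without imaginary-axis zeros appears in [4]. More recently, Yang, Chen and Qiu [5] rederived the matrix inequality from a rotated scaled relative graph and studied cyclic and cactus networks. For loops of two components, imaginary-axis poles are treated on an indented contour, with integral quadratic constraints in [6] and with a homotopy in [7]. We know of no proof of the full semi-stable cyclic theorem other than that in [1].

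It is useful to see where that proof spends its effort. It applies the generalized Nyquist criterion [8], so the phase condition must first be carried from the imaginary axis onto a semicircle around every pole and zero. This is delicate because the phase margin may vanish at a pole. Partial fraction expansions are used in three cases: a simple pole, a double pole, and two coinciding simple poles. Zeros are referred to a dual argument. A separate state-space lemma then passes from the sensitivity function to the whole loop.

In this paper we leave the phase condition on the axis. With $P=P_m\cdots P_1$, we follow the single real function

$$\varphi(\omega)=\sum_{i=1}^n \operatorname{Arg}\bigl(1+\lambda_i(P(j\omega))\bigr). \tag{1}$$

It is continuous through the zeros of $P$ and through infinity, so these points need no detour. Its jump at a pole is fixed by one inequality, (9) below, whatever the order of the pole and however it is shared among the subsystems. This inequality is what replaces the semicircle analysis. The other ingredients are classical: Wielandt's use of the spherical triangle inequality, and the factor-by-factor phase count of Mikhailov's criterion [9]. Related simplifications of the Nyquist test are in [10]. Both ingredients are proved below.

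Section II describes the loop. Sections III and IV recall the segmental phase of matrices and of systems, including the conventions that the theorem needs at an integrator. Section V contains the proof, and Section VI concludes.

*Notation:* The open and closed right half-planes are $\mathbb C_+$ and $\bar{\mathbb C}_+$. For $z\notin(-\infty,0]$, $\operatorname{Arg}z\in(-\pi,\pi)$ is the principal argument. Eigenvalues $\lambda_i(\cdot)$ are listed with multiplicity, $|x|$ is the Euclidean norm, and $\overline\sigma(\cdot)$ is the largest singular value. A system is an $n\times n$ real-rational proper matrix. It is *semi-stable* if it has no pole in $\mathbb C_+$.

## II. Problem Formulation

The cyclic feedback system formed by $P_1,\dots,P_m$ has external signals $e_k$ and internal signals $u_k$ related by

$$u_1=e_1-P_mu_m,\qquad u_k=e_k+P_{k-1}u_{k-1}\quad(k=2,\dots,m). \tag{2}$$

**Definition 1.** The cyclic feedback system is *stable* if the transfer matrix from $(e_1,\dots,e_m)$ to $(u_1,\dots,u_m)$ exists and has no pole in $\bar{\mathbb C}_+\cup\{\infty\}$.

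The loop has *no unstable pole-zero cancellation* if the number of poles of $P=P_m\cdots P_1$ in $\bar{\mathbb C}_+$ is the sum of the corresponding numbers for the $P_k$, all counted with McMillan multiplicity. This is a standing assumption in [1]. The problem is to deduce stability of such a loop from the phases of its subsystems.

## III. The Segmental Phase and Matrix Products

For nonzero $x,y\in\mathbb C^n$, let

$$\angle(x,y)=\arccos\frac{\operatorname{Re}(x^*y)}{|x||y|}\in[0,\pi].$$

This is the ordinary angle in $\mathbb R^{2n}$, and it obeys the triangle inequality. Indeed, take unit vectors with $\angle(x,y)=a$, $\angle(y,z)=b$ and $a+b\le\pi$. Splitting $x$ and $z$ along and orthogonally to $y$ gives $\operatorname{Re}(x^*z)\ge\cos a\cos b-\sin a\sin b=\cos(a+b)$.

The normalized numerical range of a nonzero matrix $A$ is the set of numbers $x^*Ax/(|x||Ax|)$ with $Ax\ne0$. The segment of the unit disk with arc $[\gamma-r,\gamma+r]$ is given by $\operatorname{Re}(e^{-j\gamma}z)\ge\cos r$. It covers this range exactly when

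$$\theta_A(\gamma):=\sup_{Ax\ne0}\angle(x,e^{-j\gamma}Ax)\le r. \tag{3}$$

The definition in [1] by a smallest covering segment therefore reads as follows.

**Definition 2.** A *phase center* of $A$ is a minimizer $\gamma\in\mathbb R$ of $\theta_A$, and the minimum $r$ is the *phase radius*. The corresponding *segmental phase* is $[\gamma-r,\gamma+r]$.

The next lemma is the product bound [1, Th. 1]. We prove it by following an eigenvector around the loop.

**Lemma 1.** *Let $A_k$ have phase center $\gamma_k$ and phase radius $r_k$ for $k=1,\dots,m$. Every nonzero eigenvalue $\lambda$ of $A_m\cdots A_1$ has an argument within $\sum_k r_k$ of $\gamma=\sum_k\gamma_k$.*

*Proof.* Let $x_0$ be an eigenvector for $\lambda$, and put $x_k=e^{-j\gamma_k}A_kx_{k-1}$. Then $x_m=e^{-j\gamma}\lambda x_0$, so no $x_k$ vanishes, and

$$\angle(x_0,x_m)\le\sum_k\angle(x_{k-1},x_k)\le\sum_k r_k .$$

The left side is the distance from $\gamma$ to the nearest argument of $\lambda$. ∎

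## IV. The Segmental Phase of Semi-Stable Systems

### A. The Class of Systems

Let $\Omega_k$ be the set of $\omega\in[0,\infty]$ for which $j\omega$ is a pole or a zero of $P_k$. The class $\mathcal P^{n\times n}$ of [1] is defined by two assumptions.

**Assumption 1.** The system $P_k$ is semi-stable with full normal rank, and its leading coefficient matrix at every imaginary-axis pole or zero is invertible.

**Assumption 2.** For $\omega\in[0,\infty]\setminus\Omega_k$, the phase center of $P_k(j\omega)$ is unique modulo $2\pi$.

By Assumption 1, $\Omega_k$ is finite, and at each real $\omega_0$ we can write

$$P_k(s)=(s-j\omega_0)^{-l_k}G_k(s),\qquad G_k\text{ analytic and invertible at }j\omega_0. \tag{4}$$

The integer $l_k$ is positive at a pole, negative at a zero, and $0$ otherwise. At infinity the local variable is $1/s$. In particular, the whole matrix $P_k$ vanishes at each imaginary-axis zero, finite or infinite.

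### B. The Phase Response

For $\omega\in[0,\infty]\setminus\Omega_k$, the phase response is

$$\Psi(P_k(j\omega))=[\gamma_k(\omega)-r_k(\omega),\ \gamma_k(\omega)+r_k(\omega)],$$

where $\gamma_k(\omega)$ and $r_k(\omega)$ are the center and radius of $P_k(j\omega)$. On $\Omega_k$ it is empty. Following [1, Secs. IV-A and IV-B], the branch of $\gamma_k$ is chosen as in a Bode diagram. With $l_k$ as in (4), the rules are:

- **(B1)** $\gamma_k$ is continuous off $\Omega_k$.
- **(B2)** At $0<\omega_0<\infty$, the drop $\gamma_k(\omega_0-\epsilon)-\gamma_k(\omega_0+\epsilon)$ tends to $l_k\pi$ as $\epsilon\downarrow0$.
- **(B3)** At the origin, $\gamma_k(0^+)=c_k-l_k\pi/2$. Here $c_k\in[-\pi,\pi)$ is the center, understood to be unique, of the starting matrix. That matrix is $P_k(0)$, or $P_k(\epsilon)$ for small $\epsilon>0$ if $0\in\Omega_k$.

The starting matrix is real, so its function $\theta$ in (3) is even. Uniqueness then gives $c_k\in\{0,-\pi\}$.

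In [1] the shifts in (B2) and (B3) are also described by following the center along small detours. The Appendix checks that the two descriptions agree.

**Remark 1.** Rule (B3) makes explicit how we read [1], which treats $\Psi(P_k(\epsilon))$ as single-valued and places matrix centers in $[-\pi,\pi)$. The theorem is false without these conventions. If $-1/s$ is started at $+\pi$, its phase is $\pi/2$, yet the closed loop has a pole at $1$. The system $I+s^{-1}\operatorname{diag}(1,-1)$ has two starting centers $\pm\pi/2$. The choice $\pi/2$ gives the phase $[-\arctan(1/\omega),\arctan(1/\omega)]$, yet the closed loop has a pole at $1/2$. Of the starting values, our proof uses only $\sum_kc_k\le0$, and only when the origin is a pole.

## V. Main Results

Write $\Omega=\bigcup_k\Omega_k$. No phase condition is imposed on $\Omega$, where the sum of the phases is empty.

### A. The Cyclic Small Phase Theorem

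**Theorem 1** ([1, Th. 3]). *Let $P_1,\dots,P_m\in\mathcal P^{n\times n}$, with phase responses as in Section IV-B, form a loop with no unstable pole-zero cancellation. The cyclic feedback system is stable if*

$$\sum_{k=1}^m\Psi(P_k(j\omega))\subset(-\pi,\pi)\qquad\text{for all }\omega\in[0,\infty]\setminus\Omega. \tag{5}$$

The plan is to show that $\varphi$ in (1) is the Bode phase of $f=\det(I+P)$. The net change of $\varphi$ is zero, whereas the Bode phase loses $2\pi$ for each zero of $f$ in $\mathbb C_+$.

*Proof.* Call $\omega_0\in\mathbb R$ a *pole frequency* if some $P_k$ has a pole at $j\omega_0$. Multiplying the expressions (4) gives $P=(s-j\omega_0)^{-l}G$, where $l=\sum_kl_k$ and $G=G_m\cdots G_1$ is invertible at $j\omega_0$. Thus $P$ has $n\max(l,0)$ poles there, while the subsystems together have $n\sum_k\max(l_k,0)$. The first number never exceeds the second, so absence of cancellation forces equality. Hence, at a pole frequency, all $l_k\ge0$ and $l\ge1$.

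*Step 1: Away from the poles.* Put $\gamma=\sum_k\gamma_k$, and set $\gamma(-\omega)=-\gamma(\omega)$ for $\omega>0$. Condition (5) says that $|\gamma|+\sum_kr_k<\pi$. By Lemma 1 and conjugate symmetry, whenever $|\omega|\notin\Omega$, each eigenvalue $\lambda$ of the invertible matrix $P(j\omega)$ satisfies

$$\lambda\notin(-\infty,0],\qquad |\operatorname{Arg}\lambda-\gamma(\omega)|<\pi-|\gamma(\omega)|. \tag{6}$$

If $|\omega|\in\Omega$ and $\omega$ is not a pole frequency, then $P(j\omega)=0$. So, apart from the pole frequencies, $I+P(j\omega)$ has no eigenvalue in $(-\infty,0]$, even at $\omega=\pm\infty$. There $f(j\omega)\neq0$, and by continuity of eigenvalues $\varphi$ is a continuous argument of $f(j\omega)$. Both ends of the axis give the same matrix $P(\infty)$, so

$$\varphi(-\infty)=\varphi(+\infty). \tag{7}$$

*Step 2: Across a pole.* Fix a pole frequency $\omega_0$. Let the superscripts $\pm$ denote values at $\omega_0\pm\epsilon$, and let $\epsilon\downarrow0$. Then

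$$\gamma^--\gamma^+\to D\quad\text{with}\quad D\ge l\pi. \tag{8}$$

Indeed, (B2) gives $D=l\pi$ if $\omega_0\ne0$, and (B3) gives $D=l\pi-2\sum_kc_k$ if $\omega_0=0$.

Let $\mu_1,\dots,\mu_n\neq0$ be the eigenvalues of $G(j\omega_0)$. The eigenvalues of $P$ on the two sides can be numbered so that $\lambda_i^\pm=(\pm j\epsilon)^{-l}(\mu_i+o(1))$. Therefore

$$\delta_i:=\operatorname{Arg}\lambda_i^+-\operatorname{Arg}\lambda_i^-+l\pi\qquad\text{satisfies}\qquad e^{j\delta_i}\to1.$$

Now apply (6) on both sides, and use (8) with $|\gamma^+|+|\gamma^-|\ge\gamma^--\gamma^+$:

$$
\begin{aligned}
|\delta_i|&\le(\pi-|\gamma^+|)+(\pi-|\gamma^-|)+|\gamma^+-\gamma^-+l\pi|\\
&\le(2\pi-D)+(D-l\pi)+o(1)\ \le\ \pi+o(1).
\end{aligned} \tag{9}
$$

Together these facts force $\delta_i\to0$. Moreover, for $\lambda\notin(-\infty,0]$,

$$\operatorname{Arg}(1+\lambda)-\operatorname{Arg}\lambda=\operatorname{Im}\int_0^1\frac{dt}{\lambda+t}\to0\qquad\text{as }|\lambda|\to\infty .$$

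Summing over $i$ gives $\varphi^+-\varphi^-\to-nl\pi$. The number $nl$ is also the order of the pole of $f$ at $j\omega_0$, because $(s-j\omega_0)^{nl}f(s)\to\det G(j\omega_0)\ne0$.

*Step 3: Counting.* Since $f(\infty)$ is finite and nonzero, we can write, in lowest terms,

$$f(s)=f(\infty)\prod_{i=1}^N\frac{s-z_i}{s-p_i},\qquad \operatorname{Re}z_i\ne0,\quad\operatorname{Re}p_i\le0.$$

Let $Z$ be the number of $z_i$ in $\mathbb C_+$. As $\omega$ runs over $\mathbb R$, a continuous argument of $j\omega-a$ gains $\pi$ if $\operatorname{Re}a<0$ and loses $\pi$ if $\operatorname{Re}a>0$. For $a=j\omega_0$, use the argument $\frac\pi2\operatorname{sgn}(\omega-\omega_0)$, which gains $\pi$ in one step. Combining the factors gives an argument $\tilde\varphi$ of $f(j\omega)$ with net change

$$(N-2Z)\pi-N\pi=-2\pi Z.$$

The difference $\varphi-\tilde\varphi$ takes values in $2\pi\mathbb Z$ and is continuous between pole frequencies. By Step 2 it does not jump at them, so it is constant. Now (7) gives $Z=0$. Thus $f$ has no zero in $\bar{\mathbb C}_+\cup\{\infty\}$.

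*Step 4: The whole loop.* Substituting (2) once around the cycle gives

$$(I+L_k)u_k=\sum_{i=1}^m\pm T_{ki}e_i,\qquad L_k=P_{k-1}\cdots P_1P_m\cdots P_k,$$

where each $T_{ki}$ is a possibly empty product of subsystems with distinct indices. The identity $\det(I+AB)=\det(I+BA)$ gives $\det(I+L_k)=f$. Hence the closed-loop blocks $\pm(I+L_k)^{-1}T_{ki}$ exist, and they are finite at every point of $\bar{\mathbb C}_+\cup\{\infty\}$ that is not an open-loop pole. At an open-loop pole $j\omega_0$, write

$$(I+L_k)^{-1}T_{ki}=\bigl[(s-j\omega_0)^l(I+L_k)\bigr]^{-1}\bigl[(s-j\omega_0)^lT_{ki}\bigr].$$

The first bracket tends to an invertible matrix by (4). The second is bounded because $l_1,\dots,l_m\ge0$. So the blocks are finite there too. ∎

**Remark 2.** Step 2 needs no phase margin at the pole. The leading coefficient already determines each jump modulo $2\pi$, so (9) only has to exclude a whole extra turn. This is why double poles, where the eigenvalues approach the direction of the negative real axis, need no separate treatment.

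### B. The Mixed Small Gain/Phase Theorem

The same proof allows a gain condition to replace the phase condition at any frequency.

**Corollary 1** ([1, Th. 4]). *Let $P_1,\dots,P_m\in\mathcal P^{n\times n}$, with phase responses as in Section IV-B, form a loop with no unstable pole-zero cancellation. The cyclic feedback system is stable if, for each $\omega\in[0,\infty]\setminus\Omega$,*

$$\prod_{k=1}^m\overline\sigma(P_k(j\omega))<1\qquad\text{or}\qquad\sum_{k=1}^m\Psi(P_k(j\omega))\subset(-\pi,\pi).$$

*Proof.* Where the gain condition holds, the eigenvalues of $I+P(j\omega)$ lie in $\mathbb C_+$. So the conclusions of Step 1 about $f$ and $\varphi$ remain true. Near a pole frequency the gain condition fails, so (6) holds on both sides and Step 2 applies. Steps 3 and 4 are unchanged. ∎

## VI. Conclusions

Under the assumptions and branch conventions of Section IV, the cyclic small phase theorem and its mixed version follow from the triangle inequality for angles, the jump estimate (9), and the phases of scalar linear factors. The phase condition never has to be extended off the imaginary axis. The proof does use the invertibility of the leading coefficients, which makes all eigenvalues diverge at the same rate at a pole. Rank-deficient poles lie outside both [1] and this paper.

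## Appendix: The Branch Rules and the Detours

This appendix concerns only the definition of the phase response. We check that following the center along detours produces the shifts in (B2) and (B3).

Let $\gamma_\epsilon(\alpha)$ be a continuous choice of center of $P_k(j\omega_0+\epsilon e^{j\alpha})$, where $|\alpha|\le\pi/2$, or $0\le\alpha\le\pi/2$ at the origin. We must show that the oscillation in $\alpha$ of $\gamma_\epsilon(\alpha)+l_k\alpha$ tends to zero with $\epsilon$.

By (4), this quantity is a center of $G_k(j\omega_0+\epsilon e^{j\alpha})$, which tends uniformly to the invertible matrix $K=G_k(j\omega_0)$. For invertible $A$, $\theta_A(\gamma)$ is jointly continuous in $A$ and $\gamma$, so limits of centers are centers. If the oscillation did not tend to zero, $K$ would therefore have a whole interval of centers. This settles the case in which $K$ has a unique center, as is implicit in the proof in [1].

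In fact no invertible $K$ has an interval of centers. Suppose that $\theta_K\equiv\rho$ on an open interval. After multiplying $K$ by a suitable unimodular scalar, the interval contains $0$ and $K$ has no negative eigenvalue, so $\rho<\pi$. Choose a unit vector $x$ with $\angle(x,Kx)=\rho$. The function $\operatorname{Re}(e^{-j\gamma}x^*Kx)$ has a local minimum at $\gamma=0$. Hence $x^*Kx$ is real and nonpositive, and $\rho\ge\pi/2$.

If $\rho=\pi/2$, then $H_\gamma=e^{-j\gamma}K+e^{j\gamma}K^*$ is positive semidefinite and $x^*H_\gamma x=0$ for all small $\gamma$. Thus $H_\gamma x=0$ for all small $\gamma$, which gives the contradiction $Kx=0$.

If $\rho>\pi/2$, we use a resolvent estimate of the kind studied in [11]; see also [5, Th. 2]. For all $y$, and all $w$ in a thin open sector around the positive real axis,

$$|(K+wI)y|^2\ge|Ky|^2+2|Ky||wy|\cos\rho+|wy|^2\ge|wy|^2\sin^2\rho .$$

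Equality holds throughout at $y=x$ and $w=w_0:=-|Kx|/\cos\rho$. So the function

$$h(w)=w\,x^*(K+wI)^{-1}(K+w_0I)x$$

is analytic in the sector and satisfies $|h(w)|\le w_0=h(w_0)$. By the maximum modulus principle, $h\equiv w_0>0$. This contradicts $h(w)\to0$ as $w\to0$. ∎
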